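# SHARP LIMITS FOR THE ANGULAR BREAKDOWN POINT OF KERNEL CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

The angular breakdown point of Zhao, Yu and Liu (2018) is the smallest fraction of outliers that can turn a fitted classification function at least a right angle away from the true one. We ask how large a value can be guaranteed in large samples when the covariate distribution is arbitrary. We consider a logistic model with a bounded kernel, a true function of norm at most $R$, and a Bayes rule that improves on constant rules by at least $s\le 1/4$. For $R$ above an explicit threshold, the optimum over all estimators is $s/k(R)$ up to absolute constants. Here $k(R)$ is the first $j$ at which the $j$th Kolmogorov width of the feature set falls below $j/R$. For fixed $s$, this order is attained in polynomial time. Large margin classifiers can fall far short of it. If the feature map is smooth and has rank at least two, a single set of $O(n/R)$ outliers can break their global minimizers for all nonincreasing losses, bounded or not, and all positive tuning parameters. For the Gaussian kernel on $[0,1]^p$, with $p\ge2$ and $s$ fixed, the best large margin guarantee has order $1/R$, whereas the optimum has order $(\log\log R/\log R)^p$.

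*MSC2020 subject classifications.* Primary 62H30; secondary 62G35, 41A46.

*Key words and phrases.* Angular breakdown point, Kolmogorov width, large margin classifier, minimax lower bound, reproducing kernel Hilbert space.

## 1. Introduction.

Training samples for classification often contain wrong labels or atypical covariates, and one would like to know how many of these a method can tolerate. Let $(x_i,y_i)\in\mathcal X\times\{-1,1\}$, $1\le i\le n$, be the sample, and let $\mathcal H$ be a reproducing kernel Hilbert space (RKHS) on $\mathcal X$. A large margin classifier predicts with the sign of $\hat b+\hat f$, where $(\hat b,\hat f)$ minimizes

$$
\frac1n\sum_{i=1}^n\ell\big(y_i[b+f(x_i)]\big)+\lambda\|f\|^2,\qquad b\in\mathbb R,\ f\in\mathcal H. \tag{1.1}
$$

A common way to protect (1.1) from outliers is to choose a bounded loss $\ell$ [Shen et al. (2003), Wu and Liu (2007)].

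The robustness of such methods has been examined through influence functions [Christmann and Steinwart (2004)], qualitative robustness [Hable and Christmann (2011)] and the classical breakdown point [Kanamori, Fujiwara and Takeda (2014)]. Zhao, Yu and Liu (2018) pointed out that a classifier can be ruined while its norm stays bounded. They therefore declared breakdown when $\langle\hat f,f_0\rangle\le0$, where $f_0$ is the true function. Werner (2021) studied a related notion for ranking.

When the loss or the kernel is bounded, Proposition 2 and Theorem 4 of Zhao, Yu and Liu bound this angular breakdown point from below. Their bounds are proportional to a gap between two constrained minima of (1.1), and they suggest designing the loss to make the bounds large. However, the gap depends on the data, and its size is left open. This raises two questions. How much can a good loss guarantee? How much can any method guarantee?

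In this paper, we answer both questions up to constants, as $n\to\infty$, for the logistic model with a bounded kernel and an arbitrary covariate distribution. Let $R$ bound $\|f_0\|$, and let $s\le1/4$ be a lower bound on the advantage of the Bayes rule over constant rules. We assume that $R$ is at least three times the reciprocal of the diameter of the feature set.

- The best guarantee over all estimators lies between $s/(600k(R))$ and $30s/k(R)$, where $k(R)$ is determined by the Kolmogorov widths of the kernel. For fixed $s$, a reweighted difference of class means attains this order.
- When $k(R)\ge50$, a guarantee of size $\varepsilon$ forces a worst-case error of order $k(R)\varepsilon$ in the class probabilities, even on clean data. This order is sharp.
- For smooth feature maps of rank at least two, fixed $s$ and large $R$, the best guarantee for global minimizers of (1.1) has order $1/R$. This holds even when the loss and $\lambda$ are chosen from the data.

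Several earlier results are close to ours. Limits of the order of the margin are known for the noise tolerance of *convex* surrogates, measured by misclassification error [Ben-David et al. (2012), Daniely, Linial and Shalev-Shwartz (2014)]. Under that criterion, minimizing the 0–1 loss removes the limit. Our example shows that under the angular criterion no nonincreasing loss does. In dimension $p$, a barrier of order $1/p$ is familiar from halfspace depth [Donoho and Gasko (1992)], and $k(R)$ is the quantity that replaces $p$ for a general kernel. Widths are also known to govern the worst-case spectrum of a kernel over covariate distributions; see Takhanov (2026). We are not aware of an earlier link between widths and breakdown. Borrowed techniques are credited where they are used.

Section 2 defines the guaranteed angular breakdown point. Section 3 treats general estimators, and Section 4 treats large margin classifiers. Section 5 discusses the scope of the results. All proofs are in the Appendix.

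## 2. Motivation and definition of the guaranteed angular breakdown point.

Let $K$ be a measurable kernel on $\mathcal X$ with a separable RKHS $\mathcal H$, scaled so that $K(x,x)\le1$. Write $\phi(x)=K(x,\cdot)$ and $\eta(u)=\tanh(u/2)$. We use $g=b+f$ to denote a pair $(b,f)\in\mathbb R\times\mathcal H$. A *logistic model* $P$ consists of a design distribution $\mu$ and log odds $g_0=b_0+f_0$, so that

$$
X\sim\mu,\qquad E(Y\mid X=x)=\eta(g_0(x)).
$$

The pair $(b_0,f_0)$ minimizes the population risk for the deviance loss, and also for the bounded loss $(1+e^u)^{-2}$. We take $f_0$ as the common target of all methods. Throughout, $\theta=\log3$, so that $\eta(\pm\theta)=\pm1/2$.

### 2.1. *Motivation.*

The angular criterion asks only for a positive inner product. Nevertheless, a small amount of contamination can make this impossible for every method.

**Toy example.** Take the linear kernel, and let the unit vectors $v_0,\dots,v_p$ be the vertices of a regular simplex in $\mathbb R^p$ centered at the origin. Under $P_j$, half of the design mass is at the origin and the rest is spread evenly over the $v_i$ with $i\ne j$. The log odds are $-\theta-2\theta p\,v_j^Tx$. They equal $-\theta$ at the origin and $\theta$ at the other design points.

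By moving mass $1/(2p+2)$ to the missing vertex, an adversary produces the same distribution from every $P_j$. The $p+1$ slope vectors sum to zero, so no vector makes an acute angle with all of them.

This construction needs $p$ dimensions and slopes of norm proportional to $p$. For a general kernel, the question is how large a simplex the norm constraint permits.

### 2.2. *Definition.*

The best constant rule has an error rate that exceeds the Bayes error by

$$
s(P)=\min\big\{E[\eta(g_0(X))_+],\ E[\eta(g_0(X))_-]\big\}.
$$

Let $\mathcal P(R,s)$ be the class of logistic models with $\|f_0\|\le R$ and $s(P)\ge s$. No other restriction is placed on $\mu$. The following assumption is in force throughout.

(A1) We have $0<s\le1/4$ and $R\sup_{x,x'}\|\phi(x)-\phi(x')\|\ge3$.

In particular, $R>1$. Also $|b_0|\le R$ on $\mathcal P(R,s)$, because $g_0$ takes both signs.

An estimator $T$ assigns $\hat g=\hat b+\hat f$ to each sample. Following Definition 2 of Zhao, Yu and Liu (2018), let $\varepsilon_{\mathcal H}(f_0,\mathbb Z_n;T)$ be the least fraction of the sample $\mathbb Z_n$ whose replacement by points of $\mathcal X\times\{-1,1\}$ can produce $\langle\hat f,f_0\rangle\le0$.

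**DEFINITION 1.** The guaranteed angular breakdown point $\varepsilon(T;R,s)$ is the supremum of those $\varepsilon\ge0$ such that, under i.i.d. sampling from each $P\in\mathcal P(R,s)$,

$$
\Pr\{\varepsilon_{\mathcal H}(f_0,\mathbb Z_n;T)>\varepsilon\}\to1\qquad\text{as }n\to\infty.
$$

The optimal value is $\varepsilon^*(R,s)=\sup_T\varepsilon(T;R,s)$.

We set $\sup\emptyset=0$, and use inner probability for nonmeasurable events.

**DEFINITION 2.** The affine Kolmogorov widths of the feature set are

$$
d_j=\inf_{\dim A\le j}\ \sup_{x\in\mathcal X}\operatorname{dist}(\phi(x),A),
$$

where $A$ ranges over affine subspaces of $\mathcal H$. The *critical dimension* is

$$
k=k(R)=\min\{j\ge1:Rd_j<j\}.
$$

Since $d_j\le1$, we always have $k(R)\le R+1$. See Pinkus (1985) for background on widths.

## 3. Angular breakdown point for general estimators.

In this section, we find the order of $\varepsilon^*(R,s)$. We then study its cost in accuracy and in computation.

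### 3.1. *The optimal order.*

**THEOREM 1.** *For every kernel as in Section 2, under* (A1),

$$
\frac{s}{600\,k(R)}\le\varepsilon^*(R,s)\le\frac{30\,s}{k(R)}.
$$

The upper bound extends the toy example. For the lower bound, we collect the functions that fit the data up to the contamination level, and take the shortest element of their convex hull.

Let $\mathcal G=\{b+f:|b|\le R,\|f\|\le R\}$, and let $\chi_n(u)$ be $n^{1/4}u$ truncated to $[-1,1]$. For $g,g'\in\mathcal G$, put

$$
F_{g,g'}(x,y)=[y-\eta(g(x))]\,\chi_n\big(g'(x)-g(x)\big).
$$

Write $\tilde P_n$ for the average over the observed, possibly contaminated, sample. Given $\varepsilon>0$, call $g\in\mathcal G$ *plausible* if $\tilde P_nF_{g,g'}\le5\varepsilon$ for all $g'\in\mathcal G$. These comparisons are smoothed versions of those of Yatracos (1985).

The *hull estimator* minimizes $\|f\|$ over the closed convex hull of the plausible pairs, with ties resolved by the smallest $b$. It exists by weak compactness. If nothing is plausible, it returns zero. We measure accuracy by

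$$
D(g,g_0)=\int|\eta(g)-\eta(g_0)|\,d\mu,
$$

which also bounds the excess misclassification error of $\operatorname{sign}(g)$.

**PROPOSITION 1.** *Fix $\varepsilon>0$. With probability tending to one, uniformly over $\mathcal P(R,s)$, the hull estimator satisfies*

$$
\langle\hat f,f_0\rangle\ge\|\hat f\|^2\qquad\text{and}\qquad D(\hat g,g_0)\le600\,k(R)\,\varepsilon
$$

*for every replacement of at most $\varepsilon n$ observations.*

The difficulty is that $D$ is not convex. Each plausible function is accurate, but it may be enormous on a small set, so an average of plausible functions could be wrong everywhere. Lemma 2 in the Appendix is a Jensen-type inequality for this nonconvex distance. It shows that averaging inflates $D$ by a factor of at most $20e\,k(R)$.

**PROPOSITION 2.** (i) *For the linear kernel on the unit ball of $\mathbb R^p$, $k(R)=\min\{p,\lfloor R\rfloor+1\}$.*

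(ii) *If $\mathcal H$ is the Sobolev space of integer order $r>p/2$ on $[0,1]^p$, with an equivalent norm, then $k(R)\asymp R^{2p/(2r+p)}$.*

(iii) *For a Gaussian kernel of fixed bandwidth on $[0,1]^p$, $k(R)\asymp(\log R/\log\log R)^p$.*

*In* (ii) *and* (iii), *$R\to\infty$ and the constants depend on the kernel.*

These orders follow from classical width estimates, for which we include short derivations.

### 3.2. *The cost in accuracy.*

The proof of Proposition 1 shows that every plausible function has $D(g,g_0)\le11\varepsilon$. The bound for the hull estimator is larger by a factor of order $k(R)$. No estimator with an angular guarantee can avoid this factor.

**THEOREM 2.** *Suppose that $k(R)\ge50$ and $\varepsilon(T;R,s)>\varepsilon>0$. Then there is $P\in\mathcal P(R,s)$ such that, on uncontaminated samples from $P$,*

$$
\Pr\{D(\hat g,g_0)\ge k(R)\,\varepsilon/5000\}\to1.
$$

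In particular, when $k(R)\ge50$, an estimator that is consistent for the class probabilities throughout $\mathcal P(R,s)$ has guaranteed angular breakdown point zero.

### 3.3. *A computable estimator.*

We do not know how to compute the hull estimator efficiently. If only the direction matters, there is a simpler method. Put $\tilde\phi(x)=(1,\phi(x))$, $\tau=k/R^2$ and $t=24k/s$. For weights $w_1,\dots,w_n$, define

$$
S=\tau I+\frac1n\sum_{i=1}^nw_i^2\,\tilde\phi(x_i)\otimes\tilde\phi(x_i),\qquad \Lambda(x)=\langle\tilde\phi(x),S^{-1}\tilde\phi(x)\rangle.
$$

Start with all weights equal to one. While some $i$ has $w_i^2\Lambda(x_i)>4t$, halve the first such $w_i$ and update $S$. On termination, set $\omega(x)=\min\{1,(4t/\Lambda(x))^{1/2}\}$ and

$$
\hat f=\tilde P_n[\omega(x)(y-\bar y)\phi(x)],\qquad \bar y=\tilde P_n(\omega y)/\tilde P_n\omega. \tag{3.1}
$$

The choice of intercept does not affect the angle.

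**THEOREM 3.** *The procedure stops after $O(n\log(2+R))$ updates, each requiring polynomially many arithmetic operations on the Gram matrix. The estimator* (3.1) *satisfies $\varepsilon(T;R,s)\ge c_s/k(R)$, where $c_s>0$ depends only on $s$.*

The loop is a ridge version of the coherence reducing reweighting of Cohen et al. (2014). Diakonikolas, Kane and Tzamos (2021) use related rescalings to learn noisy halfspaces, and covariate weights have a long history in logistic regression [Carroll and Pederson (1993)]. What Theorem 3 adds is that, with this ridge level, the optimal order is reached for every bounded kernel.

## 4. Angular breakdown point for large margin classifiers.

We now return to (1.1), under a local condition on the kernel.

(A2) The set $\mathcal X\subseteq\mathbb R^p$ contains an open set on which $\phi$ is continuously differentiable, and the derivative has rank at least two at some point of it.

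For $p\ge2$, this covers the linear and Gaussian kernels, and Sobolev kernels with $r>p/2+1$.

**THEOREM 4.** *Under* (A2), *there are constants $C$ and $R_0$, depending only on the kernel, with the following property. For each $R\ge R_0$, there is $P\in\mathcal P(R,1/4)$ such that, for every $n\ge CR^2$, one fixed set of at most $Cn/R$ outliers breaks all large margin classifiers. That is, after these outliers are substituted into any sample from $P$, every global minimizer of* (1.1) *satisfies*

$$
\langle\hat f,f_0\rangle\le0,
$$

*for every nonincreasing $\ell:\mathbb R\to\mathbb R$ and every $\lambda>0$.*

The loss need not be convex or continuous. The hinge, sigmoid and truncated hinge losses are all included. Since the same outliers work for every $(\ell,\lambda)$, we have $\varepsilon(T;R,s)\le C/R$ even if $T$ selects them by cross-validation or by maximizing a gap. The order $1/R$ is attained within the class.

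**PROPOSITION 3.** *Penalized logistic regression with $\lambda=R/s^2$ has $\varepsilon(T;R,s)\ge s^2/(4R)$.*

With this much regularization, logistic regression is close to the kernel mean classifier, whose robustness was studied by van Rooyen, Menon and Williamson (2015). Thus, under (A2), bounding the loss does not improve the order of the guarantee. Table 1 collects the comparisons.

**TABLE 1.** *Order of the guaranteed angular breakdown point for fixed $s$, $p\ge2$ and large $R$*

| Kernel | Best large margin classifier | Best estimator |
|---|---|---|
| Linear, unit ball of $\mathbb R^p$ | $1/R$ | $1/\min\{p,R\}$ |
| Sobolev on $[0,1]^p$, integer $r>p/2+1$ | $1/R$ | $R^{-2p/(2r+p)}$ |
| Gaussian on $[0,1]^p$ | $1/R$ | $(\log\log R/\log R)^p$ |

## 5. Discussion.

The bounds of Zhao, Yu and Liu (2018) can be large for favorable data. Uniformly over designs, however, no choice of loss gives more than order $1/R$ for a kernel satisfying (A2). Downweighting points of high leverage gives order $1/k(R)$, and no method gives more.

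Our unfavorable designs have finite support only for simplicity. In Theorems 1 and 4, they may be mixed with any distribution of full support, using a small weight $\delta$. This keeps at least a fraction $1-\delta$ of $s(P)$, and adds at most $\delta+o_P(1)$ to the required contamination.

The results concern the population version of the angular breakdown point, with the kernel, $R$ and $s$ fixed as $n$ grows. We have not treated the sample version or local minimizers, and the constants are not optimized. It remains open whether a polynomial time method can attain both conclusions of Proposition 1.

## APPENDIX: PROOFS

### A.1. Auxiliary results.

In the first two lemmas, $g_J=b_J+f_J$ is a random pair taking finitely many values, each with positive probability, and $\|f_J\|\le R$. Expectations are over $J$. Lemma 1 uses a regularized form of the change of density of Lewis (1978).

**LEMMA 1.** *There is a random variable $\beta\ge k$ with $E\beta\le5k$ such that, for all $x\in\mathcal X$ and $c\in\mathbb R$,*

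$$
|g_J(x)-c|\le\beta\,\big(E|g_J(x)-c|+2\big).
$$

**PROOF.** Choose an affine subspace $a+V_0$ of dimension at most $k$ that is within $k/R$ of every $\phi(x)$. Let $V$ be spanned by $V_0$ and the $k$ leading eigenvectors of $E(f_J\otimes f_J)$, or all of them if there are fewer. This operator has trace at most $R^2$, so $E\langle f_J,z\rangle^2\le R^2\|z\|^2/k$ for $z\perp V$.

Write $\phi(x)-a=v+z$ with $v\in V$ and $z\perp V$. Then $\|z\|\le k/R$, and $\zeta=\langle f_J,z\rangle$ satisfies

$$
|\zeta|\le k,\qquad E\zeta^2\le k.
$$

Put $\xi=g_J(x)-c$. The variable $\xi-\zeta$ belongs to

$$
W=\operatorname{span}\{1,\ b_J+\langle f_J,a\rangle,\ \langle f_J,v'\rangle:v'\in V\}.
$$

This space does not depend on $x$ or $c$, and its dimension is $N\le2k+2$.

Let the coordinates of the random vector $B_0$ be a basis of $W$. Minimize

$$
E(|AB_0|^2+k^2)^{1/2}-\log|\det A|
$$

over invertible $N\times N$ matrices. Since $A\mapsto E|AB_0|$ is a norm, the sublevel sets are compact, and a minimizer $A$ exists. Put $B=AB_0$ and $\beta=(|B|^2+k^2)^{1/2}$. Differentiating along $(I+uM)A$ at $u=0$, for arbitrary $M$, gives $E(BB^T/\beta)=I$. Hence

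$$
E\beta=E(|B|^2/\beta)+k^2E(1/\beta)\le N+k\le5k.
$$

Moreover, $\xi-\zeta=\alpha^TB$ with $\alpha=E[B(\xi-\zeta)/\beta]$. We have $|E(B\xi/\beta)|\le E|\xi|$. For a unit vector $\nu$, the Cauchy–Schwarz inequality gives

$$
|E(\nu^TB\,\zeta/\beta)|\le\{E[(\nu^TB)^2/\beta]\}^{1/2}\{E(\zeta^2/\beta)\}^{1/2}\le1.
$$

Thus $|\alpha|\le E|\xi|+1$, and $|\xi|\le|B||\alpha|+k\le\beta(E|\xi|+2)$. □

**LEMMA 2.** *Let $\bar g=Eg_J$. For every design $\mu$ and every $g_0$,*

$$
D(\bar g,g_0)\le20e\,k\,\max_jD(g_j,g_0).
$$

**PROOF.** We show that, for all $x$ and all real $u$,

$$
|\eta(\bar g(x))-\eta(u)|\le4e\,E\big[\beta\,|\eta(g_J(x))-\eta(u)|\big]. \tag{A.1}
$$

Since $\beta$ does not depend on $x$, the lemma follows by taking $u=g_0(x)$ and integrating.

By symmetry, assume that $\bar g(x)>u$. Set

$$
c=\max\{u,\bar g(x)-1\},\qquad \delta=\bar g(x)-c\in(0,1],\qquad \xi=g_J(x)-c.
$$

Let $m=E\xi_+$ and $v=\min\{\xi_+,1\}$. Since $E\xi=\delta$, we have $m\ge\delta$ and $E|\xi|\le2m$. Then $\xi_+\le2(m+1)\beta v$: this follows from Lemma 1 if $\xi>1$, and from $\beta\ge1$ otherwise. Consequently,

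$$
E(\beta v)\ge\frac{m}{2(m+1)}\ge\frac\delta4.
$$

Because $|(\log\eta')'|\le1$, the derivative $\eta'$ varies by a factor of at most $e$ on $[c,c+1]$. On the event $v>0$, it follows that

$$
\eta(g_J(x))-\eta(u)\ge\eta(c)-\eta(u)+\frac{v}{e\delta}\big[\eta(\bar g(x))-\eta(c)\big]\ge\frac{v}{e\delta}\big[\eta(\bar g(x))-\eta(u)\big].
$$

The last step holds because either $c=u$ or $\delta=1$. Multiplying by $\beta$ and taking expectations proves (A.1). □

The next two lemmas are the usual coupling argument and the usual maximal volume argument.

**LEMMA 3.** *Let $P\in\mathcal P(R,s)$ and a distribution $Q$ have finite supports, with total variation distance less than $\varepsilon(T;R,s)$. If $T$ is applied to an i.i.d. sample from $Q$, then $\langle\hat f,f_0\rangle>0$ with probability tending to one, where $f_0$ belongs to $P$.*

**PROOF.** Choose $\varepsilon$ strictly between the distance and $\varepsilon(T;R,s)$, and couple the observations maximally. With probability tending to one, the two samples differ in at most $\varepsilon n$ places. Now apply Definition 1. □

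**LEMMA 4.** *Suppose that $k\ge2$ and $1\le N\le k$. There are points $x_0,\dots,x_N$ and functions $L_j=c_j+h_j$, $0\le j\le N$, such that*

$$
L_j(x_i)=\mathbf 1(i=j),\qquad\sum_{j=0}^Nh_j=0,\qquad\|h_j\|\le\frac{2R}{k-1}.
$$

*Each $h_j$ lies in the span of the vectors $\phi(x_i)-\phi(x_0)$.*

**PROOF.** We have $d_{N-1}\ge d_{k-1}\ge(k-1)/R>0$. Hence the volumes of $N$-simplices with vertices in $\phi(\mathcal X)$ have a positive, finite supremum. Choose a simplex with more than half of this volume. Each of its heights is at least $d_{N-1}/2$, since otherwise replacing one vertex would more than double the volume.

Take $L_j$ to be the barycentric coordinates, composed with orthogonal projection onto the affine hull. Their gradients $h_j$ sum to zero, and their norms are the reciprocals of the heights. □

Finally, we record a standard uniform bound. Let $P_n$ denote the clean sample average. Let $\Phi_1,\dots,\Phi_q$ be bounded measurable maps from $\mathcal X$ into separable Hilbert spaces, and let $F(x,y,\cdot)$ be $L$-Lipschitz on $\mathbb R^q$. Write $F_a=F(x,y,(\langle a_j,\Phi_j(x)\rangle)_{j\le q})$. Then, for an absolute constant $C$,

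$$
E\sup_{\|a_j\|\le1}|(P_n-P)F_a|\le\frac C{\sqrt n}\Big(L\sum_j\sup_x\|\Phi_j(x)\|+\sup|F_0|\Big). \tag{A.2}
$$

To see this, symmetrize $\pm(F_a-F_0)$ and use the contraction inequality of Maurer (2016). It states that, for $L$-Lipschitz maps $\psi_i$ and independent random signs,

$$
E\sup_z\sum_i\sigma_i\psi_i(z_i)\le\sqrt2L\,E\sup_z\sum_{i,j}\sigma_{ij}z_{ij}.
$$

The Cauchy–Schwarz inequality bounds the resulting linear terms.

### A.2. Proof of Proposition 1.

The function $F_{g,g'}$ is $O(n^{1/4})$-Lipschitz in $(g(x),g'(x))$. By (A.2), $\sup_{g,g'}|(P_n-P)F_{g,g'}|\le\varepsilon$ with probability tending to one, uniformly in $P$. We work on this event. Since $|F_{g,g'}|\le2$, every replacement of at most $\varepsilon n$ observations gives

$$
\sup_{g,g'}|(\tilde P_n-P)F_{g,g'}|\le5\varepsilon.
$$

As $PF_{g_0,g'}=0$, the true pair is plausible. Conversely, every plausible $g$ satisfies

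$$
10\varepsilon\ge PF_{g,g_0}=\int[\eta(g_0)-\eta(g)]\chi_n(g_0-g)\,d\mu\ge D(g,g_0)-n^{-1/4}/2.
$$

Indeed, the integrand is nonnegative and equals $|\eta(g_0)-\eta(g)|$ unless $|g_0-g|<n^{-1/4}$, and $\eta$ is $1/2$-Lipschitz. Thus $D(g,g_0)\le11\varepsilon$ for large $n$.

By Lemma 2, $D(g,g_0)\le220e\,k\varepsilon\le600k\varepsilon$ on the convex hull of the plausible set. The bound extends to the closure, because norm convergence implies uniform convergence. Finally, $\hat f$ has minimal norm in a convex set containing $f_0$, so $\langle\hat f,f_0-\hat f\rangle\ge0$. □

### A.3. Proof of Theorem 1.

*Lower bound.* Every constant function $c$ has $D(c,g_0)\ge s$. To check this, integrate only over the region where $g_0$ has the opposite sign to $c$, or either sign if $c=0$. If $600k\varepsilon<s$, Proposition 1 therefore gives $\hat f\ne0$ and $\langle\hat f,f_0\rangle>0$.

*Upper bound for $k\ge20$.* Apply Lemma 4 with $N=\lfloor k/10\rfloor$, so that $N\ge\max\{2,k/15\}$. For $1\le j\le N$, put

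$$
g_j=\theta(1-2L_0-2NL_j),\qquad f_j=-2\theta(h_0+Nh_j).
$$

Then $\sum_jf_j=0$ and $\|f_j\|\le4\theta(N+1)R/(k-1)\le R$. Also, $g_j(x_0)=-\theta$, and $g_j(x_i)=\theta$ for $i\notin\{0,j\}$.

Let $P_j$ have log odds $g_j$, mass $1-2s$ at $x_0$, and mass $2s/(N-1)$ at each $x_i$ with $i\notin\{0,j\}$. Then $P_j\in\mathcal P(R,s)$. Let $Q$ have mass $1-2s$ and log odds $-\theta$ at $x_0$, and mass $2s/N$ and log odds $\theta$ at each of $x_1,\dots,x_N$.

Each $P_j$ is at total variation distance $2s/N$ from $Q$. If $\varepsilon(T;R,s)>2s/N$, Lemma 3 gives a sample on which $\langle\hat f,f_j\rangle>0$ for all $j$. This contradicts $\sum_jf_j=0$. Hence $\varepsilon^*\le2s/N\le30s/k$.

*Upper bound for $k<20$.* By (A1), two points have feature distance at least $2\theta/R$. Since $\eta^{-1}(2s)\le\theta$, there is $g=b+f$ with $\|f\|\le R$ such that $\eta(g)$ equals $2s$ at one point and $-2s$ at the other. With the uniform design on these points, both $g$ and $-g$ define members of $\mathcal P(R,s)$. Both are at distance $s$ from the distribution with the same design and fair labels. Lemma 3 gives $\varepsilon^*\le s\le30s/k$. □

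### A.4. Proof of Proposition 2.

For (i), $d_j=1$ when $j<p$, and $d_p=0$.

For the other parts, we may use linear subspaces, since this shifts the index of the widths by at most one. For a finite dimensional subspace $V$,

$$
\sup_x\operatorname{dist}(\phi(x),V)=\sup\{\|f\|_\infty:f\perp V,\ \|f\|\le1\}.
$$

(ii) Divide the cube into $q^p$ equal cubes. Requiring all moments of $f$ of order below $r$ to vanish on each cube imposes $O(q^p)$ linear conditions. Under these conditions, the scaled Poincaré and Sobolev inequalities give $\|f\|_\infty\le Cq^{p/2-r}\|f\|$.

Conversely, suppose that $\dim V\le q^p/2$, and place a scaled smooth bump of height one in each cube. The coefficient vectors of combinations orthogonal to $V$ form a subspace of dimension at least $q^p/2$. The projection onto this subspace has a diagonal entry of at least $1/2$. Hence the subspace contains a unit vector with a coordinate of at least $2^{-1/2}$. The corresponding function has $\|f\|_\infty\ge2^{-1/2}$ and $\|f\|\le Cq^{r-p/2}$.

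Thus $d_j\asymp j^{1/2-r/p}$, which gives (ii).

(iii) For bandwidth $\sigma$, the functions $e^{-|x|^2/(2\sigma^2)}(x/\sigma)^\alpha/\sqrt{\alpha!}$, $\alpha\in\mathbb N_0^p$, form an orthonormal basis of $\mathcal H$ [Steinwart and Christmann (2008), Section 4.4]. Those with $|\alpha|<q$ span a space of dimension at most $q^p$. The squared distance from $\phi(x)$ to this space is a Poisson tail probability, which is at most $(p/\sigma^2)^q/q!$.

Conversely, if $\dim V<q^p$, some nonzero $f\perp V$ involves only indices with $\max_i\alpha_i<q$. Lagrange interpolation on an equally spaced grid bounds the coefficients of its polynomial factor by $C^q\|f\|_\infty$. Hence $\|f\|\le C_1^q(q!)^{p/2}\|f\|_\infty$.

Thus $\log(1/d_j)\asymp j^{1/p}\log j$ as $j\to\infty$, which gives (iii). □

### A.5. Proof of Theorem 2.

Put $N=\lfloor k/50\rfloor\ge k/100$. Theorem 1 gives $N\varepsilon\le0.6s\le0.15$. Take $N+2$ points from Lemma 4, labeled so that $\phi(x_0)$ and $\phi(x_1)$ span a longest edge of the simplex. Define

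$$
g_0=3\theta-4\theta L_0-2\theta L_1,\qquad f_0=2\theta h_1+4\theta\sum_{j\ge2}h_j.
$$

The values of $g_0$ at $x_0$, $x_1$ and each $x_j$ with $j\ge2$ are $-\theta$, $\theta$ and $3\theta$. Let $P$ have these log odds, with masses $1/2$, $1/2-N\varepsilon$ and $\varepsilon$, respectively.

For each $j\ge2$, form two further models by moving the mass of $x_j$ to $x_1$ and using the log odds $g_0\pm10\theta NL_j$. Both are at total variation distance $\varepsilon$ from $P$. These models and $P$ all belong to $\mathcal P(R,1/4)$, since their norms are at most $2\theta(6+10N)R/(k-1)\le R$.

Write $a_i=\langle\hat f,h_i\rangle$ and $A=\sum_{j\ge2}|a_j|$. By Lemma 3, with probability tending to one under $P$,

$$
10\theta N|a_j|<\langle\hat f,f_0\rangle\le2\theta a_1+4\theta A\qquad\text{for all }j\ge2.
$$

Summing over $j$ gives $a_1>3A$.

The vectors $z_i=\phi(x_i)-\phi(x_0)$ and $h_i$, $i\ge1$, are dual bases of the same space. The projection of $\hat f$ onto this space is therefore $\sum_{i\ge1}a_iz_i$. Since $z_1$ is a longest edge, $\langle z_1,z_j-z_1\rangle\le0$, and

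$$
\hat g(x_1)-\hat g(x_0)\ge(a_1-A)\|z_1\|^2\ge2A\|z_1\|^2,\qquad \hat g(x_j)-\hat g(x_1)\le A\|z_1\|^2.
$$

Hence $\hat g(x_0)-3\hat g(x_1)+2\hat g(x_j)\le0$ for every $j\ge2$. For $g_0$, the same expression equals $2\theta$.

It follows that $|\hat g-g_0|\ge\theta/3$ at $x_0$, or at $x_1$, or at every $x_j$ with $j\ge2$. In each case, the design mass involved is at least $N\varepsilon$. At these points,

$$
|\eta(\hat g)-\eta(g_0)|\ge\eta(10\theta/3)-\eta(3\theta)>1/50.
$$

Therefore $D(\hat g,g_0)\ge N\varepsilon/50\ge k\varepsilon/5000$. □

### A.6. Proof of Theorem 3.

Constants $c_s,C_s>0$ depend only on $s$ and may change between lines.

*The weights.* Since $\Lambda\le2/\tau\le2R^2$, each weight is halved $O(\log(2+R))$ times. The Woodbury identity expresses $\Lambda(x_i)$ through the matrix $(1+K(x_i,x_j))_{i,j}$.

All the $\tilde\phi(x)$ lie within $k/R$ of a linear subspace of dimension at most $k+1$. The eigenvalues of $S-\tau I$ beyond the first $k+1$ therefore sum to at most $k^2/R^2$. With $A=I-\tau S^{-1}$, this gives

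$$
\frac1n\sum_iw_i^2\Lambda(x_i)=\operatorname{tr}A\le k+1+\frac{k^2}{R^2\tau}\le3k. \tag{A.3}
$$

The function $\Lambda$ only increases during the procedure. Thus every weight that has been halved ends with $w_i^2\Lambda(x_i)>t$. By (A.3), at most a fraction $3k/t=s/8$ of the weights are below one. On termination $w_i\le\omega(x_i)$, so the same holds for the $\omega(x_i)$.

*The signal.* Assume that $\varepsilon\le s/8$. Each of $\eta(g_0)_+$, $\eta(g_0)_-$, $\mathbf 1(y=1)$ and $\mathbf 1(y=-1)$ takes values in $[0,1]$ and has mean at least $s$. With probability tending to one, each has clean sample mean at least $7s/8$. After contamination and multiplication by $\omega$, each still has sample mean at least $s/2$.

In particular, $|\bar y|\le1-s$, so $c=\eta^{-1}(\bar y)$ satisfies $|c|\le\log(2/s)$. Put

$$
g=g_0-c,\qquad m=\tilde P_n(\omega|g|),\qquad M=\sup_x\omega(x)|g(x)|.
$$

Then $m\ge2\tilde P_n(\omega|\eta(g_0)-\eta(c)|)\ge s$. The norm of $g$ in $\mathbb R\times\mathcal H$ is at most $C_sR$. By the Cauchy–Schwarz inequality and $w_i\le\omega(x_i)$,

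$$
M^2\le4t\langle g,Sg\rangle\le4t\,(C_sk+Mm).
$$

Hence $M\le C_sk(m+1)$.

*The inner product.* Since $\tilde P_n[\omega(y-\bar y)]=0$,

$$
\langle\hat f,f_0\rangle=\tilde P_n\big[\omega\{\eta(g_0)-\eta(c)\}g\big]+\tilde P_n\big[\omega\{y-\eta(g_0)\}g\big].
$$

The first integrand is nonnegative, and it is at least $c_s\omega|g|$ where $|g|>s/2$. Those points contribute at least half of $m$, because $m\ge s$. The first term is therefore at least $c_s(m+1)$.

The second term is within $4\varepsilon M$ of $P_n[\omega\{y-\eta(g_0)\}(g_0-c)]$. To control the latter, note that

$$
\tau\Lambda(x)=\|\tilde\phi(x)\|^2-\langle A,\tilde\phi(x)\otimes\tilde\phi(x)\rangle_{\mathrm{HS}}.
$$

We have $0\preceq A\preceq I$, so (A.3) bounds the Hilbert–Schmidt norm of $A$ by $\sqrt{3k}$. Thus $\omega$ is a fixed Lipschitz function of a linear form whose parameter lies in a fixed ball.

For each fixed $A$, both $\omega\{y-\eta(g_0)\}g_0$ and $\omega\{y-\eta(g_0)\}$ have mean zero. By (A.2), their clean sample means are $o_P(1)$ uniformly in $A$, and hence uniformly over contaminations. Altogether,

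$$
\langle\hat f,f_0\rangle\ge(c_s-C_sk\varepsilon)(m+1)-o_P(1).
$$

This is positive with probability tending to one if $\varepsilon\le\min\{s/8,\ c_s/(2C_sk)\}$. □

### A.7. Proof of Theorem 4.

*Coordinates.* By (A2), there are a point $x_*$ and vectors $p_1,p_2$ whose images $e_1,e_2$ under the derivative of $\phi$ at $x_*$ are orthonormal. For small $\delta>0$, put

$$
x(t)=x_*+\delta(t_1p_1+t_2p_2),\qquad t\in[-2,2]\times[-1,1].
$$

Let $z$ be the midpoint, and $h$ the half-length, of the segment joining $\phi(x(-1,0))$ and $\phi(x(1,0))$. Define $\Psi(t)=[\phi(x(t))-z]/h$. Then $\Psi(\pm1,0)=\pm u$ for a unit vector $u$.

As $\delta\to0$, $\Psi$ converges in $C^1$ to $t_1e_1+t_2e_2$. We can therefore fix $\delta$ and a unit vector $v\perp u$ such that

$$
\|\Psi(t)-t_1u-t_2v\|\le0.1,\qquad\|\partial\Psi/\partial t_1\|\le2. \tag{A.4}
$$

With $w=hf$ and $c=b+\langle f,z\rangle$, we have $b+f(x(t))=c+\langle w,\Psi(t)\rangle$. The penalty becomes $\lambda'\|w\|^2$, where $\lambda'=\lambda/h^2$.

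*The model and the outliers.* Put $\gamma=2\theta/(hR)$, and choose $R_0$ so that $\gamma\le1/200$. Let the design be uniform on $x(\pm1,0)$, and let the true parameters be

$$
c_0=0,\qquad w_0=\theta(u+v/\gamma).
$$

Then $\|f_0\|\le R$, and the log odds at the design points are $\pm\theta$. Thus $P\in\mathcal P(R,1/4)$.

Let $n\ge\gamma^{-2}$ and $M=\lfloor60\gamma n\rfloor+1$. Take $M$ equally spaced values of $t_1$ in $[-2,2]$, including the endpoints. For each of them, use the two outliers

$$
(x(t_1,-1),\,+1)\qquad\text{and}\qquad(x(t_1,1),\,-1).
$$

There are $2M\le122\gamma n$ outliers. Write $\Psi_i$ for the value of $\Psi$ at observation $i$. By (A.4), every outlier has $\langle y_i\Psi_i,v\rangle\le-0.9$.

Suppose that $(\hat c,\hat w)$ is a global minimizer for some $(\ell,\lambda)$, and that $\langle\hat w,w_0\rangle>0$. We derive a contradiction in three steps.

*Step 1: the fit is nearly parallel to $u$.* Since $\ell$ is nonincreasing, $\hat w$ has minimal norm in the polyhedron

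$$
\{w:y_i\langle w,\Psi_i\rangle\ge y_i\langle\hat w,\Psi_i\rangle\text{ for all }i\}.
$$

Hence $\hat w=\sum_i\alpha_iy_i\Psi_i$ with all $\alpha_i\ge0$. Write $\hat w=au-qv+w^\perp$, with $w^\perp$ orthogonal to $u$ and $v$. Clean observations contribute only multiples of $u$. If $A$ is the sum of the $\alpha_i$ over the outliers, then $q\ge0.9A$ and $\|w^\perp\|\le0.1A$.

The inequality $\langle\hat w,w_0\rangle>0$ says that $q<\gamma a$. Therefore $a>0$ and $\|\hat w-au\|\le2\gamma a\le a/100$. By (A.4),

$$
|\langle\hat w,\Psi(t)\rangle-at_1|\le a/5.
$$

For each label $y$, let $m_1^y\le\dots\le m_M^y$ be the margins $y(\hat c+\langle\hat w,\Psi_i\rangle)$ of the outliers with that label. The last display and the derivative bound in (A.4) give

$$
m_1^y\le y\hat c-1.8a,\qquad m_M^y\ge y\hat c+1.8a,\qquad m_{i+1}^y-m_i^y\le\frac{8\|\hat w\|}{M-1}\le\frac{9a}M. \tag{A.5}
$$

Clean observations with label $y$ have margins $y\hat c\pm a$, which are at most $m_M^y$.

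*Step 2: the loss must drop across these margins.* Set

$$
\Omega=\max_{y=\pm1}\,[\ell(y\hat c)-\ell(m_M^y)].
$$

Passing from $(\hat c,0)$ to $(\hat c,\hat w)$ lowers the loss of each observation by at most $\Omega$. Optimality therefore implies

$$
0<\lambda'a^2\le\lambda'\|\hat w\|^2\le\Omega. \tag{A.6}
$$

*Step 3: an improving direction.* Replace $\hat w$ by $\hat w-\gamma av$. The clean margins do not change, and every outlier margin increases by at least $0.9\gamma a$. By (A.6), the penalty increases by

$$
\lambda'(2q\gamma a+\gamma^2a^2)\le3\gamma^2\Omega.
$$

Let $y$ attain $\Omega$, and put $L=\lfloor\gamma M/10\rfloor$. Since $\gamma M>60$, we have $L\ge\gamma M/20$. By (A.5), the margin $m_i^y$ moves to at least $m^y_{\min\{i+L,M\}}$, and $m_L^y\le y\hat c$. The total loss thus decreases by at least

$$
\sum_{i=1}^M\big[\ell(m_i^y)-\ell(m^y_{\min\{i+L,M\}})\big]=\sum_{i=1}^L\big[\ell(m_i^y)-\ell(m_M^y)\big]\ge L\Omega.
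$$

The objective changes by at most $\{3\gamma^2-\gamma M/(20n)\}\Omega$. This is negative because $M>60\gamma n$, which contradicts optimality.

Since $\gamma=2\theta/(hR)$ and $h$ depends only on the kernel, the theorem follows. □

### A.8. Proof of Proposition 3.

Let $\varepsilon<s^2/(4R)$. Each label has probability at least $s>\varepsilon$. With probability tending to one, both labels therefore survive any contamination, and the minimizer exists. It satisfies

$$
\tilde P_n[y-\eta(\hat g)]=0,\qquad4\lambda\hat f=\tilde P_n[\{y-\eta(\hat g)\}\phi].
$$

Hence $\|\hat f\|\le1/(2\lambda)$, and $\eta(\hat g)$ is everywhere within $1/(2\lambda)$ of its sample mean $\tilde P_ny$. Contamination changes the sample covariance of $y$ and $f_0$ by at most $6R\varepsilon$. Thus

$$
4\lambda\langle\hat f,f_0\rangle\ge\operatorname{Cov}(Y,f_0(X))-6R\varepsilon-\frac R{2\lambda}-o_P(1).
$$

Since $\eta$ is increasing and $1/2$-Lipschitz,

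$$
\operatorname{Cov}(Y,f_0(X))=\operatorname{Cov}(\eta(g_0),g_0)\ge2\operatorname{Var}\eta(g_0)\ge2s^2.
$$

The last step uses the fact that $\eta(g_0)$ is at $L^1(\mu)$ distance at least $s$ from every constant. With $\lambda=R/s^2$, we obtain $4\lambda\langle\hat f,f_0\rangle\ge3s^2/2-6R\varepsilon-o_P(1)$. This is positive with probability tending to one. □
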